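# Soft regression trees: global training in polynomial time and the hardness of averaged predictions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Soft decision trees are trained by nonconvex optimization, and on arbitrary data the algorithms in use guarantee at most a stationary point. Consolo, Amaldi and Manno recently proposed a variant of soft regression trees (SRTs) in which every leaf node is charged for its own squared error. They observed that it trains much more reliably than the traditional model, which averages the leaf predictions. In this work, we show that the two training problems have different computational complexity. With the ridge penalty used by those authors, for every fixed depth and every dataset, a deterministic decomposition algorithm finds an SRT within $\varepsilon$ of the global optimum in time polynomial in the number of data points, the number of features and $\log(1/\varepsilon)$. With the same penalty, training the traditional model to within a constant additive error is NP-hard at every fixed depth. For trees with $m$ leaves and inverse polynomial accuracy in $m$, our running time is $2^{O(m\log^4 m)}$ times a fixed polynomial in the input size, and the factor cannot be reduced to $2^{o(m)}$ under the Exponential Time Hypothesis. After a shift of the intercepts, the guarantee also bounds the error of the single leaf node predictor.

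## 1. Introduction

Decision trees are among the most popular interpretable models for classification and regression. Since optimal trees are NP-hard to construct (Hyafil and Rivest, 1976), they have traditionally been grown greedily. A more recent line of work tunes all the tree parameters together and seeks optimality guarantees.

Two approaches are common. Mixed-integer formulations for deterministic trees can certify global optimality, but have no polynomial bound on their running time. Nonlinear formulations for soft trees, whose branches are taken with logistic probabilities, scale better but offer only local guarantees.

Consolo, Amaldi and Manno (2025) modified the second approach. In their soft regression trees (SRTs) a single leaf node makes each prediction. Accordingly, they minimize the *average of the squared errors* of the leaves, whereas traditional soft trees minimize the *squared error of the average*. They prove that their decomposition algorithm converges to stationary points, and in their experiments it is considerably more accurate and robust than traditional training. This raises two questions. Can SRTs be trained to global optimality efficiently? Is their formulation intrinsically easier than the traditional one?

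In this work, we answer both questions positively, for the normalization and the hyperparameters of their experiments. At every fixed depth, SRT training is solvable in polynomial time to exponentially small error (Theorem 1), while traditional training is NP-hard even to constant error (Theorem 2). No planted tree, input distribution or margin is assumed, and the number of features is unrestricted. We also determine the dependence on the tree size, up to logarithmic factors in the exponent (Theorem 3). These are worst-case complexity results: our algorithm has large constants and is not meant to compete with local methods in practice.

Section 2 reviews previous work and Section 3 states the results. Section 4 describes a branching decomposition scheme which locates a global minimizer coarsely, and Section 5 refines its output. Section 6 contains concluding remarks. The main proofs are in the Appendices.

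## 2. Previous work

Soft regression trees with averaged predictions go back to Suárez and Lutsko (1999), and the version with linear leaves is studied by Blanquero et al. (2022). For mixtures of experts, both error functions already appear in Jacobs et al. (1991). Mixed-integer methods are presented in Bertsimas and Dunn (2019). In unrestricted dimension, hardness usually begins with a single node: it is NP-hard to find an optimal oblique split (Heath et al., 1993) or to train one sigmoidal neuron (Šíma, 2002).

Global guarantees for mixtures of experts are known when the data are generated by the model from Gaussian-type inputs (Makkuva et al., 2019; Candocia et al., 2026). On arbitrary data, exact algorithms for small ReLU networks have the input dimension in the exponent (see, e.g., Brand et al., 2026).

The closest results concern norm-bounded models on arbitrary data. Zhang et al. (2015) train halfspaces and neural networks in time polynomial in the data size but exponential in $1/\varepsilon^2$. They also show that, for a piecewise linear loss, polynomial dependence on $1/\varepsilon$ would imply RP = NP. For halfspaces with margin $\gamma$, Diakonikolas et al. (2019) obtain a constant-factor approximation in time $2^{\tilde O(1/\gamma^2)}$ times a polynomial, with a nearly matching lower bound. Our branching step shares their idea of repeatedly guessing a correction from the points that are currently fitted badly. These results do not give polynomial dependence on $\log(1/\varepsilon)$, and they do not cover leaves whose predictions are unbounded.

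We use several classical tools: elimination of the linear variables (Golub and Pereyra, 1973), Maurey's sparsification argument (Pisier, 1981), the perceptron potential, separable majorization (De Pierro, 1995) and Lyapunov–Schmidt reduction. Exploiting a small number of nonconvex directions is familiar from quadratic programming (Vavasis, 1992). Our first reduction is related in spirit to hardness results for low-rank completion (Hardt et al., 2014).

## 3. Two training formulations and their complexity

### 3.1. The model and the formulations

Consider rational data points $(x_i,y_i)$, $1\le i\le N$, with $x_i\in[0,1]^p$ and $\frac1N\sum_i y_i^2\le1$. The tree is complete, has depth $D\ge1$, and has $m=2^D$ leaf nodes. We write $u$ for branch nodes, $t$ for leaf nodes and $A(t)$ for the set of ancestors of $t$. For $u\in A(t)$, let $s_{ut}=1$ if $t$ lies in the left subtree of $u$, and $s_{ut}=-1$ otherwise.

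Let $F(z)=1/(1+e^{-z})$. The point $x_i$ takes the left branch at $u$ with probability $F(z_{iu})$, where
$$z_{iu}=\omega_{0u}+\frac1p\sum_{j=1}^p\omega_{ju}x_{ij}=b_u+\langle a_i,w_u\rangle .$$
Here $b_u=\omega_{0u}$, $w_u=(\omega_{1u},\dots,\omega_{pu})/\sqrt p$ and $a_i=x_i/\sqrt p$, so that $\|a_i\|\le1$. The probability of reaching leaf $t$ and the residual at that leaf are
$$P_{it}=\prod_{u\in A(t)}F(s_{ut}z_{iu}),\qquad r_{it}=\beta_{0t}+\sum_{j=1}^p\beta_{jt}x_{ij}-y_i .$$

With the penalty $R=\lambda\|w\|^2+\lambda_0\|b\|^2+\lambda_1\|\beta\|^2$, the SRT error function and the traditional one are
$$E=\frac1N\sum_i\sum_tP_{it}r_{it}^2+R,\qquad E_{\rm mix}=\frac1N\sum_i\Big(\sum_tP_{it}r_{it}\Big)^2+R .$$
Their infima are denoted by $E^*$ and $E^*_{\rm mix}$. In our variables, the hyperparameters of Consolo et al. (2025, Section 6.2) are
$$\lambda=\frac1{m-1},\qquad\lambda_0=\frac1{p(m-1)},\qquad\lambda_1=\frac1{pm}.$$
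We call this the *standard penalty*. We write $|I|$ for the bit size of the input, with the tree listed explicitly.

### 3.2. Main results

**Theorem 1.** *Let $0<\lambda\le1$, $0\le\lambda_0,\lambda_1\le1$ and $K=m+1/\lambda$. There is a deterministic algorithm which, given $0<\varepsilon\le1/4$, returns parameters with $E\le E^*+\varepsilon$ in time*
$$\big(K^{\log K}\log(1/\varepsilon)\big)^{O(D^2K)}\,|I|^{O(1)} .$$
*The implied constants are absolute.*

For the standard penalty we have $K=2m-1$. The time is therefore polynomial in $|I|$ and $\log(1/\varepsilon)$ at every fixed depth. It is $2^{O(m\log^4m)}|I|^{O(1)}$ whenever $\log(1/\varepsilon)\le m^{O(1)}$. Notice that Theorem 1 needs no penalty on the leaves or on the intercepts.

**Theorem 2.** *Fix $D\ge1$ and use the standard penalty. There is a constant $c_D>0$ such that it is NP-hard to distinguish datasets with $E^*_{\rm mix}\le p^{-1/8}\le c_D/2$ from datasets with $E^*_{\rm mix}\ge c_D$.*

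The reason for the difference is as follows. In $E_{\rm mix}$, tiny gate coefficients can be multiplied by huge leaf coefficients whose contributions nearly cancel. This evades the gate penalty and leaves a bilinear fitting problem. In $E$ such cancellation is impossible, because every leaf pays for its own residual.

The exponential dependence in Theorem 1 is necessary under the Exponential Time Hypothesis (ETH), which states that 3-SAT on $n$ variables has no $2^{o(n)}$-time algorithm.

**Theorem 3.** *With the standard penalty and $D$ part of the input, computing $E^*$ to within $\lambda^6=(m-1)^{-6}$ is NP-hard. Under ETH it cannot be done in time $2^{o(m)}|I|^{O(1)}$. If instead $D\geq1$ is fixed and $\lambda$ is part of the input, the same holds for accuracy $\lambda^6$ and time $2^{o(1/\lambda)}|I|^{O(1)}$.*

### 3.3. Single leaf node predictions

An SRT predicts by following, at every node, the branch of higher probability. The leaf so reached has probability at least $1/m$, which bounds the prediction error only by $mE$. A shift of the intercepts removes this factor.

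**Proposition 1.** *Given $(b,w,\beta)$, one can compute in polynomial time intercepts $b'$ such that the single leaf node predictor with parameters $(b',w,\beta)$ has mean squared training error at most $E(b,w,\beta)$.*

**Proof.** The first term of $E$ is an affine function of the vector $(F(z_{iu}))_i$ associated to any one node $u$. This vector is the expectation of $(\mathbf 1\{z_{iu}+Z>0\})_i$, where $Z$ has distribution function $F$. The latter vector takes at most $N+1$ values. Replacing the soft vector by the best of them does not increase the error, and amounts to a hard split with a shifted intercept. We do this at each node in turn, choosing shifts that create no ties. ∎

If the comparisons are made in finite precision, the bound holds up to an arbitrarily small additive error. Thus Theorem 1 also yields a single leaf node predictor with training error at most $E^*+\varepsilon$.

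## 4. A branching decomposition scheme

### 4.1. Elimination of the leaf node variables

For $\theta=(b,w)$, define
$$V(\theta)=\min_\beta\Big\{\frac1N\sum_{i,t}P_{it}r_{it}^2+\lambda_1\|\beta\|^2\Big\},\qquad G(\theta)=V(\theta)+\lambda\|w\|^2+\lambda_0\|b\|^2 .$$
Taking $\beta=0$ shows that $0\le V\le1$. Computing $V$ requires one weighted least squares problem per leaf. Following Consolo et al., we call this the leaf node step (**LN Step**). From the optimal residuals, which are unique, we form
$$\nu_{it}=\frac1NP_{it}r_{it}^2,\qquad\mu_{iu}=\frac1D\sum_{t:\,u\in A(t)}\nu_{it}.$$
Both families of weights have total mass at most $1$. They control $V$ globally, from above and from below.

**Lemma 1.** *Let $\nu$ be computed at $\theta$. For any $\theta'$, with $\xi_{it}=\ln\big(P_{it}(\theta')/P_{it}(\theta)\big)$,*
$$\sum_{i,t}\nu_{it}(1-e^{-\xi_{it}})\ \le\ V(\theta')-V(\theta)\ \le\ \sum_{i,t}\nu_{it}(e^{\xi_{it}}-1).$$

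The intercepts can be restricted to a range that does not depend on the dataset.

**Lemma 2.** *Let $L=\lceil\sqrt K+\ln(2m/\varepsilon)\rceil$. The function $G$ has a minimizer $\theta^\circ=(b^\circ,w^\circ)$ subject to $\|b\|_\infty\le L$. It satisfies $G(\theta^\circ)\le E^*+\varepsilon/2$, $\lambda\|w^\circ\|^2\le1$ and $\nabla_wG(\theta^\circ)=0$.*

We fix such a point $\theta^\circ$ from now on.

### 4.2. The scheme

Let $a_{iu}\in\mathbb R^{(m-1)p}$ equal $a_i$ in the block of node $u$ and zero elsewhere, and set $\kappa=\lceil80D^2/\lambda\rceil$. The scheme moves $w$ along vectors $a_{iu}$, that is, it pushes one data point towards one side of one split. The next lemma provides a short list of such vectors.

**Lemma 3.** *Given $\mu$ and an integer $1\le q\le\kappa$, one can compute in time $\kappa^{O(q)}|I|^{O(1)}$ a set $S_q$ of at most $\kappa^{2q}$ pairs $(i,u)$ such that, for every $h$,*
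$$\sum_{i,u}\mu_{iu}\langle a_{iu},h\rangle^{2q}\le\max_{(i,u)\in S_q}\langle a_{iu},h\rangle^{2q}+\big(\|h\|^2/\kappa\big)^q .$$

At a current point $(b,w)$, let $g_{itu}=s_{ut}F(-s_{ut}z_{iu})$. The branch node step (**BN Step**) minimizes, separately for each $u$, the strongly convex function
$$Q_u(w'_u)=\frac1D\sum_{t:\,u\in A(t)}\sum_i\nu_{it}\Big(e^{Dg_{itu}\langle a_i,w'_u-w_u\rangle}-1\Big)+\lambda\|w'_u\|^2 .$$

---

**Branching decomposition scheme** (with $J\ge1$ rounds)

**For** every $b\in[-L,L]^{m-1}$ whose entries are multiples of $2^{-J}/(64D)$, set $\mathcal W_0=\{0\}$. **For** $j=0,\dots,J-1$, set $\sigma_j^2=2^{-j}/(20D^2)$ and perform the following steps.

- **Branching Step.** Generate all the points reachable from $\mathcal W_j$ by a possibly empty sequence of moves of total cost at most $\kappa$. A move of integer cost $q\ge1$ from $w$ computes $\mu$ and $S_q$ at $(b,w)$, selects a pair $(i,u)\in S_q$ and a sign, and adds $\pm\frac12\sigma_j\sqrt q\,a_{iu}$ to $w$.
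- **LN Step.** At every generated point, compute $\nu$.
- **BN Step.** At every generated point, minimize all the functions $Q_u$. The resulting vectors form $\mathcal W_{j+1}$.

**Return** all the pairs $(b,w)$ with $w\in\mathcal W_J$.

---

### 4.3. Global convergence

**Proposition 2.** *The scheme generates $L^{O(m)}K^{O(D^2KJ)}$ points. One of the returned pairs satisfies*
$$\|b-b^\circ\|_\infty\le2^{-J},\qquad\lambda\|w-w^\circ\|^2\le2^{-J},\qquad G(b,w)\le G(\theta^\circ)+2^{-J}.$$

The number of points depends on neither $N$ nor $p$. In each round, some sequence of moves makes the error in the splits small on the data points that currently carry the residual. By Lemma 1, the BN Step then halves the bound on the squared distance to $w^\circ$. The proofs for this section are in Appendix A.

## 5. High-accuracy version of the algorithm

Running the scheme with $J\approx\log(1/\varepsilon)$ would take time polynomial in $1/\varepsilon$ at fixed $K$. To obtain polynomial dependence on $\log(1/\varepsilon)$, we stop after $O(\log K)$ rounds and use the following local structure.

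**Lemma 4.** *Let $\bar\theta$ be any real point, and let $\mu$ be computed at $\bar\theta$.*

*(i) $V$ extends holomorphically to the complex ball of radius $1/(10D)$ around $\bar\theta$, and $|V|\le3$ there.*

*(ii) $-H\preceq\nabla^2_{ww}V(\bar\theta)\preceq H$, where $H=2D^2\sum_{i,u}\mu_{iu}a_{iu}a_{iu}^T$ has trace at most $2D^2$.*

By (ii), the penalty dominates the curvature in all but $O(D^2K)$ directions, and we eliminate the dominated ones by a contraction. By (i), the remaining function of $O(D^2K)$ variables is close to a polynomial of low degree, which can be minimized globally.

**Proposition 3.** *There are a radius $\delta\geq K^{-O(1)}$ and a procedure with running time $(K\log(1/\varepsilon))^{O(D^2K)}|I|^{O(1)}$ which, given $\bar\theta$ with $\|\bar\theta-\theta^\circ\|\le\delta$, returns $\theta$ with $G(\theta)\le G(\theta^\circ)+\varepsilon/4$.*

Both results are proved in Appendix B, which also discusses numerical precision.

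**Proof of Theorem 1.** By Proposition 2, some point returned by the scheme is at squared distance at most $K2^{-J}$ from $\theta^\circ$. Choose $J=O(\log K)$ so that this is at most $\delta^2$. Apply the procedure of Proposition 3 to every returned point, abandoning any run that exceeds its time bound. Keep the best result and complete it with an LN Step. By Lemma 2 its error is at most $E^*+3\varepsilon/4$, which leaves $\varepsilon/4$ for rounding. Multiplying the number of points by the work per point gives the stated running time. ∎

## 6. Concluding remarks

We have shown that the change of error function proposed by Consolo, Amaldi and Manno turns, at every fixed depth, an NP-hard training problem into one that can be solved globally in polynomial time. Its complexity in the number of leaves is single exponential, up to logarithmic factors. The proof of Theorem 1 uses no property of the leaf regressors, so it also covers leaves that are linear in any other given features.

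Two limitations should be kept in mind. Theorem 1 concerns the penalized soft objective and does not compute an optimal deterministic oblique tree. The hard instances of Theorem 2 have many more features than data points, and rely on the weakness of the standard leaf penalty in that regime. As to future work, it would be interesting to turn the lower bound of Lemma 1 into a practical branch-and-bound method.

## Appendix A. Convergence analysis of the decomposition scheme

We regard the penalty on a leaf as $p+1$ additional observations with weight $\lambda_1$ and response $0$, omitted if $\lambda_1=0$. Each leaf then solves an unpenalized least squares problem with positive weights $\pi_i$. These equal $P_{it}/N$ on the data points and are constant on the additional observations. We also use that $(\ln F)'(z)=F(-z)\in(0,1)$ and $-\frac14\le(\ln F)''\le0$.

### A.1. Proofs of Lemmas 1–3

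**Proof of Lemma 1.** The upper bound follows by keeping $\beta$ unchanged. For the lower bound, fix a leaf. Let $\pi,\pi'$ be its weights and $r,r'$ its optimal residuals at $\theta,\theta'$. The normal equations at $\theta$ give $\sum_i\pi_ir_ir'_i=\sum_i\pi_ir_i^2$. Summing the inequalities $\pi'_ir_i'^2\ge2\pi_ir_ir'_i-\pi_i^2r_i^2/\pi'_i$, we obtain
$$\sum_i\pi'_ir_i'^2\ge\sum_i\pi_ir_i^2+\sum_i\pi_ir_i^2\,(1-\pi_i/\pi'_i).$$
The additional observations contribute nothing to the last sum. Summing over the leaves completes the proof. ∎

**Proof of Lemma 2.** A minimizer exists since $G$ is continuous and coercive in $w$. It satisfies $\lambda\|w^\circ\|^2\le G(0)\le1$. It is stationary in the unconstrained variables $w$, since $V$ is differentiable by Lemma 1.

Take any parameters with $E\le1$, so that $\|w\|\le\sqrt K$, and clip every $b_u$ to $[-L,L]$. Call a leaf $t$ *light* if it has a clipped ancestor $u$ with $s_{ut}b_u<0$. For the other leaves no $P_{it}$ increases. For a light leaf, the new probabilities are at most $e^{\sqrt K-L}\le\varepsilon/(2m)$, so after setting $\beta_t=0$ it contributes at most $\varepsilon/(2m)$. The penalty does not increase. Hence $E$ increases by at most $\varepsilon/2$. ∎

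**Proof of Lemma 3.** The case $\mu=0$ is trivial. Otherwise we may scale $\mu$ up to a probability vector. Let $\phi_{iu}=a_{iu}^{\otimes2q}$, which has norm at most $1$, and let $T=\sum\mu_{iu}\phi_{iu}$. For every tensor $Y$,
$$\sum\mu_{iu}\|Y+\phi_{iu}-T\|^2\le\|Y\|^2+1 .$$
Start from $Y=0$ and add, $M=\kappa^{2q}$ times, the term $\phi_{iu}-T$ that minimizes the resulting norm. Then $\|Y\|^2\le M$, so the average of the selected tensors is within $M^{-1/2}=\kappa^{-q}$ of $T$. Let $S_q$ be the set of selected pairs, and take the inner product with $h^{\otimes2q}$. The tensors need not be formed, since their inner products are $\langle a_{iu},a_{i'u'}\rangle^{2q}$. ∎

### A.2. Proof of Proposition 2

Let $b$ be obtained by rounding $b^\circ$ to the grid, towards zero. Every $\ln P_{it}$ changes by at most $2^{-J}/64$ and the penalty does not increase. By Lemma 1 and the definition of $\theta^\circ$,
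$$G(b,w^\circ)\le G(\theta^\circ)+2^{-J}/32,\qquad G(b,w)\ge G(\theta^\circ)\quad\text{for all }w.\tag{A.1}$$
Say that $w$ is *$\sigma$-close* if the weights $\mu$ computed at $(b,w)$ satisfy
$$\sum_{i,u}\mu_{iu}\langle a_{iu},w^\circ-w\rangle^{2q}\le(\sigma^2q)^q\qquad\text{for all integers }q\ge1 .$$

**Claim 1.** *If $\lambda\|w-w^\circ\|^2\le2^{-j}$, then a $\sigma_j$-close point is reachable from $w$ at total cost at most $\kappa$.*

Write $h=w^\circ-w$ and $\sigma=\sigma_j$. The hypothesis gives $\|h\|^2\le\kappa\sigma^2/4$. Suppose that closeness fails for some $q$. Then $\sigma^2q<\|h\|^2$, so $q\le\kappa$. By Lemma 3, some pair in $S_q$ satisfies
$$\langle a_{iu},h\rangle^{2q}\ge(\sigma^2q)^q-(\sigma^2/4)^q\ge\tfrac34(\sigma^2q)^q .$$
In particular $|\langle a_{iu},h\rangle|\ge\sigma\sqrt q/2$. Since $\|a_{iu}\|\le1$, the corresponding move with the right sign decreases $\|h\|^2$ by at least $\sigma^2q/4$. We repeat the argument at the new point, with its own weights. As $\|h\|^2$ stays nonnegative, the process reaches a $\sigma$-close point at total cost at most $\kappa$.

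**Claim 2.** *Let $Q(w')=V(b,w)+\lambda_0\|b\|^2+\sum_uQ_u(w'_u)$. Then $G(b,w')\le Q(w')$ for all $w'$. If $w$ is $\sigma$-close and $D^2\sigma^2\le1/2$, then $Q(w^\circ)\le G(b,w^\circ)+5D^2\sigma^2$.*

Fix $i$ and $t$. For $u\in A(t)$ write $d_u=\langle a_i,w'_u-w_u\rangle$ and $g_u=g_{itu}$, and let $\xi=\xi_{it}$. The bounds on the derivatives of $\ln F$ give
$$0\le\sum_ug_ud_u-\xi\le\frac18\sum_ud_u^2,\qquad|\xi|\le\sum_u|d_u| .$$
By convexity, $e^\xi\le\frac1D\sum_ue^{Dg_ud_u}$. The first assertion now follows from the upper bound in Lemma 1.

Let $\varphi(x)=e^x-1-x$, and note that $\varphi(x)\le2(\cosh x-1)$. By the lower bound in Lemma 1, $Q(w')-G(b,w')$ is at most the sum, with weights $\nu_{it}$, of
$$\frac1D\sum_u\varphi(Dg_ud_u)+\varphi(-\xi)+\Big(\sum_ug_ud_u-\xi\Big).$$
Put $C=\frac1D\sum_u(\cosh(Dd_u)-1)$. The three terms are at most $2C$, $2C$ and $C$, where the second bound uses the convexity of $\cosh$. Taking $w'=w^\circ$ and expanding $\cosh$, we obtain
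$$Q(w^\circ)-G(b,w^\circ)\le5\sum_{q\ge1}\frac{(D^2\sigma^2q)^q}{(2q)!}\le5D^2\sigma^2,$$
because $q^q/(2q)!\le1/2$. This proves the claim.

We now show by induction that $\mathcal W_j$ contains a point with $\lambda\|w-w^\circ\|^2\le2^{-j}$. This holds for $j=0$ by Lemma 2. Assuming it for $j$, let $w^+$ be the output of the BN Step at the $\sigma_j$-close point of Claim 1. Since $Q$ is $2\lambda$-strongly convex, Claim 2 and (A.1) give
$$G(b,w^+)+\lambda\|w^+-w^\circ\|^2\le Q(w^\circ)\le G(\theta^\circ)+\frac{2^{-J}}{32}+\frac{2^{-j}}4<G(\theta^\circ)+2^{-j-1}.$$
As $G(b,w^+)\ge G(\theta^\circ)$, this completes the induction. For $j=J-1$ it also gives the bound on $G$.

Finally, there are at most $2\kappa^{2q}$ moves of cost $q$ from any point, and at most $2^c$ sequences of costs with sum $c$. Each round therefore multiplies the number of points by at most $(4\kappa^2)^{\kappa+1}$. The grid has at most $(128DL2^J+1)^{m-1}$ points, and $\kappa=O(D^2K)$. ∎

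## Appendix B. Analysis of the high-accuracy version

### B.1. Proof of Lemma 4

(i) Within the ball, every $z_{iu}$ changes by a complex number $d$ with $|d|\le\sqrt2/(10D)$. For real $z$,
$$\frac{F(z+d)}{F(z)}=\frac1{1-F(-z)(1-e^{-d})},$$
and this is within $1/(5D)$ of $1$. Hence $P_{it}(\theta)/P_{it}(\bar\theta)$ is holomorphic and within $e^{1/5}-1<1/2$ of $1$.

Fix a leaf, with weights $\pi$ and optimal residual $r$ at $\bar\theta$. Let $\Pi$ be the projection onto the span of the regressors, orthogonal for the inner product weighted by $\pi$, so that $\Pi r=0$. Write the new weights as $\pi_i(1+\Delta_i)$ and regard $\Delta$ as a diagonal operator, of norm at most $1/2$.

For real $\theta$, the new residual $r'$ satisfies $r'-r=\Pi r'$ and $\Pi(I+\Delta)r'=0$. Thus $r'=(I+\Pi\Delta)^{-1}r$, and the new optimal value of the leaf is
$$\big\langle(I+\Delta)(I+\Pi\Delta)^{-1}r,\;r\big\rangle_\pi .\tag{B.1}$$
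This expression is holomorphic in $\theta$ and has modulus at most $3\|r\|_\pi^2$. Summing over the leaves proves (i).

(ii) Move $w$ along a line with direction $h$. The two bounds in Lemma 1 agree to first order, so comparing the second-order terms gives
$$|\nabla^2_{ww}V[h,h]|\le\sum_{i,t}\nu_{it}\big(\dot\xi_{it}^2+|\ddot\xi_{it}|\big)\le\Big(D+\frac14\Big)\sum_{i,t}\nu_{it}\sum_{u\in A(t)}\langle a_{iu},h\rangle^2\le h^THh .$$
The trace bound follows from $\sum\mu_{iu}\le1$ and $\|a_{iu}\|\le1$. ∎

### B.2. Proof of Proposition 3

Extend the penalty to complex arguments as a quadratic polynomial. By Lemma 4(i) and Cauchy's estimates, the second and third derivatives of $V$ and $G$ have operator norm at most $B=10^6D^3$ on the complex ball of radius $1/(20D)$ around $\bar\theta$. Set
$$\delta_1=\frac\lambda{4B},\qquad\delta_2=\frac{\lambda\delta_1}{2B},\qquad\delta=\frac{\delta_2}{12D\lceil\sqrt K\rceil}.$$

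*Elimination.* Let $U$ be the subspace of the $w$-space spanned by the eigenvectors of $H$ with eigenvalue at most $\lambda/4$. Its orthogonal complement in the $\theta$-space has dimension $k\le m+8D^2/\lambda\le8D^2K$. Write $\theta=\bar\theta+s+v$ with $s\in U^\perp$ and $v\in U$, allowing complex coordinates, and define
$$\Psi_s(v)=v-\frac1{2\lambda}\nabla_vG(\bar\theta+s+v).$$

For $\|s\|\le\delta_2$ and $\|v\|\le\delta_1$, Lemma 4(ii) gives $\|\nabla^2_{vv}V\|\le\lambda/4+2B\delta_1\le\lambda$. Hence $\Psi_s$ is $\frac12$-Lipschitz. Since $\nabla_vG(\theta^\circ)=0$, we also have $\|\Psi_s(0)\|\le2B\delta_2/(2\lambda)=\delta_1/2$. So $\Psi_s$ is a contraction of the ball $\|v\|\le\delta_1$. Its fixed point $v(s)$ is a uniform limit of holomorphic iterates. It is therefore holomorphic in $s$, and it is real for real $s$.

The function $g(s)=G(\bar\theta+s+v(s))$ is holomorphic for $\|s\|<\delta_2$ and is bounded there by $B_1=O(KL^2)$. Write $\theta^\circ=\bar\theta+s^\circ+v^\circ$. By uniqueness of the fixed point, $v^\circ=v(s^\circ)$, so $g(s^\circ)=G(\theta^\circ)$. In orthonormal coordinates $s^\circ$ lies in the cube $[-\delta,\delta]^k$, which is contained in the ball of radius $\delta_2/4$. It thus suffices to minimize $g$ over this cube to within $\varepsilon/4$.

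*Interpolation.* By Cauchy's estimates on complex lines through $0$, the Taylor polynomial of $g$ of degree $d$ has error at most $B_12^{-d}$ on the cube. Interpolation at $d+1$ Chebyshev nodes has Lebesgue constant at most $1+\frac2\pi\ln(d+1)\le d+1$ (Rivlin, 1974). The tensor product interpolant $\hat g$ therefore has error at most $(1+(d+1)^k)B_12^{-d}$. This is below $\varepsilon/32$ for some $d=O(k\log(2k)+\log(B_1/\varepsilon))$. We compute $\hat g$ from $(d+1)^k$ values of $g$, obtained by iterating $\Psi_s$, and round its coefficients so that the error stays below $\varepsilon/16$.

*Minimization.* The feasibility of $n$ polynomial inequalities of degree at most $d'$ in $k$ real variables can be decided in time $(nd')^{O(k)}$ times a polynomial in the coefficient length (Renegar, 1992). Bisection on the objective value, and then on each coordinate, finds an $\varepsilon/8$-minimizer of $\hat g$ on the cube with polynomially many such tests. Here $n=O(k)$ and $d'\le kd$. The point found is an $\varepsilon/4$-minimizer of $g$, and the running time is as stated. ∎

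### B.3. Numerical precision

In a round of the scheme, the moves increase $\|w\|$ by at most $\kappa$. The BN Step does not increase $G$, so it increases $\|w\|^2$ by at most $1/\lambda$. With $J=O(\log K)$, all iterates have norm polynomial in $K$ and $L$.

We can therefore replace the $P_{it}$ by rationals of polynomial length with relative error $2^{-\tau}$, and solve the least squares problems exactly. By the formula $r'=(I+\Pi\Delta)^{-1}r$, this changes $V$, and $\nu$ in the $\ell_1$ norm, by $O(2^{-\tau})$, whatever the conditioning of the data. The gradient is $\nabla V=\sum\nu_{it}\nabla\ln P_{it}$ by Lemma 1.

The strongly convex BN problems are solved by the ellipsoid method. The subspace $U$ may be computed approximately, since the proof only needs $h^THh\le\frac\lambda2\|h\|^2$ on $U$ and codimension $O(D^2K)$. The inequalities in Claim 1 and in the induction of A.2 hold with constant-factor slack, and the contraction damps rounding errors. A precision $\tau$ polynomial in $K$, $\log(1/\varepsilon)$ and $|I|$ thus suffices throughout.

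## Appendix C. Proofs of the hardness results

### C.1. An embedding of the data

Let $p$ be a power of two, and let $h_0=\mathbf 1,h_1,\dots,h_{p-1}$ be the orthogonal $\pm1$ rows of the Sylvester–Hadamard matrix. To a vector $c$ of dimension less than $p$ with $\|c\|_1\le1$, associate
$$x=\tfrac12\Big(\mathbf 1+\sum_{j\geq1}c_jh_j\Big)\in[0,1]^p .$$
Splits and leaves become affine functions $b'_u+\langle W_u,c\rangle$ and $\gamma_{0t}+\langle\gamma_t,c\rangle$. Orthogonality gives the following two facts.

- **(E1)** For all parameters, $\|w_u\|^2\ge4\|W_u\|^2$ and $\gamma_{0t}^2+\|\gamma_t\|^2\le p\|\beta_t\|^2$.
- **(E2)** Any $W_u$ and $\gamma_t$, with $b'_u=\gamma_{0t}=0$, can be realized with $b_u=0$, $\|w_u\|^2=4\|W_u\|^2$ and $\|\beta_t\|^2=4\|\gamma_t\|^2/p$.

For (E2), take $w_u=\frac2{\sqrt p}\sum_jW_{uj}h_j$ and the leaf slope $\frac2p\sum_j\gamma_{tj}h_j$.

### C.2. Proof of Theorem 2

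Implied constants may depend on $D$, and $n$ is assumed large. By Feige (1998), for 3-CNF formulas in which each variable occurs five times, it is NP-hard to distinguish satisfiable formulas from those in which every assignment violates a fixed positive fraction of the clauses.

Encode true as $1$ and false as $-1$. A clause is satisfied exactly when its three literals and two new $\pm1$ variables can sum to $1$. We obtain $\Theta(n)$ *clause equations* $\langle v_C,\chi\rangle=1$ in unknowns $\chi\in\{\pm1\}^n$, with $\|v_C\|_1=5$ and each unknown in at most five equations. In the YES case they have a solution. In the NO case every $\chi$ violates at least $\alpha n$ of them, for a constant $\alpha\in(0,1)$.

Let $\rho=2m-2$, and write vectors of $\mathbb R^{\rho+2n}$ as $g=(\bar g,g',g'')$ with $\bar g\in\mathbb R^\rho$ and $g',g''\in\mathbb R^n$. Consider the following linear systems, indexed by $\ell$.

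| Index $\ell$ | Equations |
|---|---|
| $0$ | $\bar g=0,\ g'=0,\ g''=0$ |
| $1$ | $\bar g=e_1,\ g''=0,\ \langle v_C,g'\rangle=1$ for all $C$ |
| $2$ | $\bar g=e_2,\ g'=0$ |
| $k=3,\dots,\rho$ | $\bar g=e_k,\ g'=0,\ g''=0$ |
| $*$ | $\bar g=e_1+e_2,\ g'=g''$ |
| $(j)$, $j=1,\dots,n$ | $\bar g_1=1,\ \bar g_k=0$ for $k\ge3,\ \bar g_2=g'_j,\ g''_j=1$ |

In the first five rows, every scalar equation on $\bar g$ is listed $n$ times. There are $\Theta(n)$ scalar equations in total. Each has the form $\langle v,g\rangle=y$ with $\|v\|_1\le5$ and $y\in\{0,1\}$.

In the YES case the systems have the solutions
$$g^0=0,\quad g^1=(e_1,\chi,0),\quad g^2=(e_2,0,\chi),\quad g^k=(e_k,0,0),\quad g^*=g^1+g^2,\quad g^{(j)}=g^1+\chi_jg^2 .$$
Thus $g^\ell=\sum_{k=1}^\rho\alpha_k(\ell)g^k$ with $|\alpha_k(\ell)|\le1$.

**Claim 3.** *In the NO case, any points $g^\ell$ lying in a common affine subspace of dimension at most $\rho$ violate the listed equations by at least a constant $c'>0$ in mean square.*

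Let $\tau$ be a small constant, and call an equation *bad* if it is violated by more than $\tau$. If the mean squared violation is below a sufficiently small constant, there are fewer than $\alpha n/10$ bad equations. In particular, no repeated equation is bad.

Call $j$ *good* if no equation of system $(j)$ is bad and no non-clause equation involving $g'_j$ or $g''_j$ is bad. Subtract $g^0$ from all the points. The repeated equations and the equations attached to good indices still hold to within $O(\tau)$. The points now lie in a linear subspace of dimension at most $\rho$, and $g^1,\dots,g^\rho$ are a basis of it because their first $\rho$ coordinates are close to the identity matrix.

Fix a good $j$, and put $c_j=(g^1)'_j$ and $d_j=(g^2)''_j$. For $g=\sum_k\alpha_kg^k$, the quantities $\bar g_k$, $g'_j$ and $g''_j$ equal $\alpha_k$, $\alpha_1c_j$ and $\alpha_2d_j$, up to errors $O(\tau\sum_k|\alpha_k|)$. System $*$ therefore gives
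$$c_j=(1+O(\tau))\,d_j+O(\tau).$$
For system $(j)$, writing $z=\alpha_2$, we get
$$\alpha_1=1+O(\tau(1+|z|)),\qquad z=\alpha_1c_j+O(\tau(1+|z|)),\qquad zd_j=1+O(\tau(1+|z|)).$$
If $|z|>2$, then $|d_j|\le\frac12+O(\tau)$ and so $|c_j|\le1$. This gives $|z|\le1+O(\tau|z|)$, a contradiction. Hence $|z|\le2$, and the relations above imply $c_j^2=1+O(\tau)$.

Let $\chi_j$ be the sign of $c_j$ for good $j$, and arbitrary otherwise. A clause equation that is not bad and involves only good indices holds for $\chi$ to within $O(\tau)$, and hence exactly, since both sides are integers. Each bad equation excludes at most five clause equations. So $\chi$ violates fewer than $\alpha n$ of them, a contradiction which proves the claim.

*The dataset.* Let $T$ be a power of two with $n^2\le T<2n^2$, and set $\eta=T^{-3}$ and $p=T^8$. For each listed equation $\langle v,g\rangle=y$ of system $\ell$, include the two points $c=(\frac12e_\ell,\pm\eta v)$ with responses $\pm y$, embedded as in C.1. Let $f(c)=\sum_tP_t(c)\,(\gamma_{0t}+\langle\gamma_t,c\rangle)$ be the averaged prediction.

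*The NO case.* Suppose that $E_{\rm mix}\le1$. By (E1), the split slopes have norm $O(1)$ and the leaf coefficients have norm $O(p)$. The third derivatives of $f$ are therefore $O(p)$ on the unit ball. Let $g^\ell$ be $\eta$ times the gradient of $f$ with respect to the second block of $c$, evaluated at $(\frac12e_\ell,0)$. Then
$$\tfrac12\big[f(\tfrac12e_\ell,\eta v)-f(\tfrac12e_\ell,-\eta v)\big]=\langle v,g^\ell\rangle+O(p\eta^3),\qquad p\eta^3=1/T .$$
So the points $g^\ell$ have mean squared violation at most $2E_{\rm mix}+O(T^{-2})$.

By the product rule, $g^\ell/\eta$ is an affine combination of the second blocks of the $m$ vectors $\gamma_t$, plus a linear combination of the second blocks of the $m-1$ vectors $W_u$. These points lie in an affine subspace of dimension at most $2m-2=\rho$. Claim 3 gives $E^*_{\rm mix}\ge c_D:=\min\{1,c'/4\}$.

*The YES case.* Define linear forms of $c=(c',c'')$ by
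$$A_k(c)=2\sum_\ell\alpha_k(\ell)c'_\ell,\qquad B_k(c)=\langle g^k,c''\rangle .$$
At the data points, $A_k=O(1)$, $B_k=O(\eta)$ and $\sum_kA_kB_k=\pm\eta y$. Number the branch nodes $1,\dots,m-1$, and put
$$\zeta_u=A_{2u-1}+B_{2u},\qquad\psi_u=A_{2u}+B_{2u-1}.$$
Let $\Lambda$ be the linear form in $c'$ that agrees with $\sum_uA_{2u-1}A_{2u}$ at every $\frac12e_\ell$. At the data points,
$$\sum_u\zeta_u\psi_u-\Lambda=\pm\eta y+O(\eta^2).$$

Let $\delta=T^{-4}$, and let $d(u)$ be the depth of $u$. Use the split $z_u=\delta\zeta_u$ at node $u$, and at leaf $t$ the linear form
$$\frac1\eta\Big(\frac1\delta\sum_{u\in A(t)}s_{ut}2^{d(u)+1}\psi_u-\Lambda\Big).$$
The sum $\sum_{t:\,u\in A(t)}s_{ut}P_t$ is the probability of reaching $u$ times $\tanh(z_u/2)$, so it equals $2^{-d(u)-1}\delta\zeta_u+O(\delta^2)$. Hence $f=\pm y+O(\eta+\delta/\eta)=\pm y+O(1/T)$ at the data points.

By (E2), the penalty is $O(n\delta^2)+O(n/(p\eta\delta)^2)=O(n/T^2)$. Therefore $E^*_{\rm mix}=O(n/T^2)$, which is at most $1/T=p^{-1/8}$ for large $n$. ∎

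### C.3. Proof of Theorem 3

We reduce from Max-Cut on a multigraph with $n_V$ vertices and $n_E$ edges, where $n=n_V+n_E$ is large. This problem is NP-hard. Under ETH it has no $2^{o(n)}$ algorithm, by sparsification (Impagliazzo et al., 2001) and the linear-size reduction through Not-All-Equal-SAT (Papadimitriou, 1994).

For the standard penalty, take the least $D$ with $m-1\ge128n$. For fixed $D$, take $\lambda=1/(128n)$ and any $\lambda_0,\lambda_1\in[0,1]$. In both cases $128n\le1/\lambda=O(n)$ and $m=O(n)$. It suffices to show that the value of $E^*$ to within $n^{-6}$ determines the size $C^*$ of a maximum cut.

*The dataset.* Choose a rational $\alpha\in(0,1)$ such that $\alpha^2=64\lambda n/(1-\vartheta)$ for some $\vartheta\in[0.001,0.002]$. Create one group $g$ for each vertex and each edge, with
$$v_j=e_j,\quad\alpha_j=\alpha,\qquad v_{jk}=\tfrac12(e_j-e_k),\quad\alpha_{jk}=\alpha/n^2 .$$
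Group $g$ consists of the four points $c=(\frac\sigma2v_g,\ \sigma'n^{-8}e_g)$ with responses $\sigma\sigma'\alpha_g$, where $\sigma,\sigma'\in\{\pm1\}$. Embed them with $p=\Theta(n^{30})$.

If $E\le1$, then $\|W\|=O(\sqrt n)$ by (E1). Deleting the second block of every $W_u$ then changes the first term of $E$ by $O(n^{-7})$. Let $x^j=(W_{uj}/2)_u$. After the deletion, the split values in a group are $b'_u+\sigma x_u$, where $x=x^j$ for vertex $j$ and $x=(x^j-x^k)/2$ for edge $jk$. Denote the resulting leaf probabilities by $P_t^\sigma$.

Averaging over $\sigma'$ shows that the part of a leaf prediction which is even in $\sigma'$ can only increase the error. The odd part is $\sigma'$ times a free constant for each leaf and group. Optimizing these constants, which are then at most $1$ in modulus, gives the group error $\alpha_g^2(1-\Gamma(x))$, where
$$\Gamma(x)=\sum_t\frac{(P_t^+-P_t^-)^2}{2(P_t^++P_t^-)}\in[0,1].$$
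By (E1), the penalty is at least $16\lambda\sum_j\|x^j\|^2$. Hence
$$E\ge\frac{\alpha^2}n\Big(n_V+\frac{n_E}{n^4}-\Phi\Big)-O(n^{-7}),\tag{C.1}$$
where
$$\Phi=\sum_j\Big[\Gamma(x^j)-\frac{1-\vartheta}4\|x^j\|^2\Big]+\frac1{n^4}\sum_{jk}\Gamma\Big(\frac{x^j-x^k}2\Big).$$
By (E2), when $b'=0$ any choice of the $x^j$ can be realized with equality in (C.1) up to $O(n^{-7})$.

Now draw $\sigma$ uniformly and route it through the tree. Let $\pi_u$ be the probability of reaching $u$, and $q_u$ the probability of then going left. Put $\Theta_u(x)=4\pi_uq_u(1-q_u)\le1$.

**Claim 4.** *We have $\Gamma(x)\le\sum_u\Theta_u(x)\tanh^2(x_u/2)$, and at most one node has $\Theta_u(x)>3/4$.*

The conditional mean of $\sigma$ given the current node is a martingale which starts at $0$ and has final variance $\Gamma(x)$. The posterior log-odds at the two children of $u$ differ by $2x_u$, so the two conditional means differ by at most $2\tanh(|x_u|/2)$. Adding the variances of the increments proves the inequality.

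If $\Theta_u>3/4$, then $\pi_u>3/4$ and $1/4<q_u<3/4$. Every proper descendant of $u$, and every node incomparable with $u$, is then reached with probability less than $3/4$. This proves the second assertion.

Let $\psi(z)=\tanh^2(z/2)-(1-\vartheta)z^2/4$. As a function of $z^2$ it is strictly concave, with initial slope $\vartheta/4$. Its maximum $\psi^*$ is attained exactly at two nondegenerate points $\pm z^*$ with $0.05<z^*<0.08$, and $\psi^*-\psi(z)\ge c(|z|-z^*)^2$ for an absolute constant $c>0$.

Let $u(j)$ maximize $\Theta_u(x^j)$, and write $z=x^j_{u(j)}$. By Claim 4 and $\tanh^2(x_u/2)\le x_u^2/4$, the bracket of vertex $j$ in $\Phi$ is at most
$$\psi(z)-\big(1-\Theta_{u(j)}(x^j)\big)\tanh^2(z/2)-\frac1{20}\sum_{u\ne u(j)}(x^j_u)^2\ \le\ \psi^* .\tag{C.2}$$

Suppose that $\Phi\ge n_V\psi^*$. The edge terms sum to at most $n^{-3}$, so every bracket is at least $\psi^*-n^{-3}$. By (C.2), there are signs $\chi_j$ such that
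$$\|x^j-\chi_jz^*e_{u(j)}\|=O(n^{-3/2}),\qquad\Theta_{u(j)}(x^j)\ge1-O(n^{-3}).$$
Replacing $x^j$ by $0$ changes $\pi_{u(j)}$ by a factor $1+o(1)$, and changes each of $q_{u(j)}$ and $1-q_{u(j)}$ by a factor within $e^{\pm0.1}$. Thus $\Theta_{u(j)}(0)\ge e^{-0.2}-o(1)>3/4$. By Claim 4 at $x=0$, the node $u(j)$ is the same for all $j$. Applying Claim 4 to the edges, we obtain
$$\Phi\le n_V\psi^*+n^{-4}\big(C^*\tanh^2(z^*/2)+O(n^{-1/2})\big).$$
This bound holds trivially when $\Phi<n_V\psi^*$.

Conversely, take $b'=0$ and $x^j=\chi_jz^*e_{\rm root}$, where $\chi$ is a maximum cut. This attains the bound without its error term. By (C.1),
$$E^*=\frac{\alpha^2}n\Big(n_V(1-\psi^*)+\frac{n_E}{n^4}\Big)-\frac{\alpha^2\tanh^2(z^*/2)}{n^5}\,\big(C^*+o(1)\big).$$
Since $\alpha$ and $z^*$ are bounded away from zero, an approximation of $E^*$ to within $\lambda^6\le n^{-6}$ determines the integer $C^*$. ∎
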